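# Constructing Shortest Programs from Example Computations in Linear Time When Few Instructions Repeat

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding the shortest flowchart that reproduces a set of example computations is NP-hard. We show that it can be done in time $(d+1)^{O(bd)}L$. Here $L$ is the total length of the examples, $b\ge2$ bounds the number of branches after an instruction, and $d\ge1$ bounds the number of nodes needed beyond one per distinct instruction. The program itself may be arbitrarily large. Under the Strong Exponential Time Hypothesis, the exponent is optimal up to a constant factor, and for $n$-node programs with fixed $b$ the exhaustive bound $n^{(b-1+o(1))n}$ is optimal including the constant. Given a bound $d$ for the user's program, the next instruction can be predicted within the same running time. On examples that begin at the start instruction, the user then enters $O(bn\log(d+1))$ instructions by hand in all, which is optimal for $d\le n/2-2$.

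## 1. INTRODUCTION

A synthesizer of the kind introduced by Biermann and Krishnaswamy [1] watches a user carry out an algorithm on examples and returns the smallest flowchart that reproduces every recorded step. While the user works, its *continue* feature offers to perform the next instruction. Two costs decide whether such a system is usable: the machine's time, and the number of instructions the user must enter by hand.

The convergence theorem of [1] gives no useful bound on either cost. Its authors report synthesis times below a tenth of a second, although the underlying problem was later shown to be NP-hard.

This paper bounds both costs in terms of one number. Any program for the examples needs a node for each distinct instruction in them. We call the number of further nodes the *excess*. The worked example of [1] has excess 1. For bounded excess and branching, we obtain synthesis time linear in the length of the examples, and a number of hand entries linear in the size of the program and the number of fragments supplied.

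These are worst-case guarantees. The examples need not be random, helpful or complete. They may arrive in any order, and nothing is assumed about which paths through the program can occur.

Section 2 illustrates the method and Section 3 fixes the notation. Section 4 gives the algorithm and extends it to examples in which no condition is noted. Section 5 treats the continue feature, including programs whose excess is large but scattered. Section 6 proves the conditional lower bounds.

## 2. AN EXAMPLE

Suppose the user supplies two computations, with branch outcomes written above the arrows:

$$\text{start}\xrightarrow{0}A\xrightarrow{0}X\xrightarrow{0}Y\xrightarrow{0}G,\qquad \text{start}\xrightarrow{1}B\xrightarrow{0}X\xrightarrow{0}Y\xrightarrow{0}H.$$

Instruction $Y$ has two successors under one condition, so it must be repeated. We guess how many copies it has and where they lead, say $Y_1\to G$ and $Y_2\to H$.

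Now consider the step from $X$ to $Y$. The first computation needs it to reach $Y_1$ and the second needs $Y_2$. If our guess is right, $X$ must also be repeated. We guess $X_1\to Y_1$ and $X_2\to Y_2$. The steps from $A$ and $B$ can now each be given a destination, and we have a program of excess 2.

Two things made the search small. First, we never guessed *which* instruction to repeat, because each failure identified it. Second, the steps entering the repeated part did not interact. A hundred such steps could have been settled one at a time, without examining $2^{100}$ combinations. Both facts survive the addition of loops, branches and fragments.

## 3. BASIC DEFINITIONS

A *trace* is a sequence $I_0c_1I_1\cdots c_rI_r$, with $r\ge1$, of instructions separated by conditions. Each occurrence of an instruction is a *position*, and each triple $(I_{i-1},c_i,I_i)$ is a *step*. At most $b\ge2$ mutually exclusive conditions can follow an instruction, and we name them $0,\dots,b-1$. In [1] these are the minterms inserted by the operator $Q_1$.

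The instruction *start* can occur only at the beginning of a trace, and *halt* only at the end. A trace that does not begin with start is a *fragment*. Throughout, $S$ is a list of traces with $L$ positions and $m$ distinct instructions.

A *program* is a set of nodes, each carrying an instruction, with at most one transition for each node and condition. At most one node carries start. A program *executes* a trace if some path spells it. An instruction is *repeated* if two or more nodes carry it. The *excess of a program* is its number of nodes minus its number of distinct instructions. The *excess of $S$* is the size of a shortest program executing all of $S$, minus $m$.

A labeling of the positions of $S$ by positive integers is *admissible* if:

1. start always has label 1;
2. two steps that leave the same instruction and label under the same condition arrive at the same instruction and label.

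The pairs (instruction, label) are then the nodes of a program executing $S$. Conversely, a program executing $S$ gives an admissible labeling with no more nodes: choose a path for each trace and number the copies of each instruction.

The program $Q_3(S)$ of [1] comes from the lexicographically least admissible labeling among those with the fewest nodes. (Uniqueness of the start node is not imposed at this stage in [1]. To obtain that variant, treat start as an ordinary instruction below.)

The *rank* of a step $(I,c,J)$ is $j$ if $J$ is the $j$-th distinct instruction seen after $(I,c)$ as $S$ is read in order. Appending data does not change existing ranks. If $I$ has $k$ nodes in a program executing $S$, every step leaving $I$ has rank at most $k$.

Logarithms are to base 2. Running times refer to a word RAM, with instructions numbered in order of first appearance.

## 4. THE SYNTHESIS ALGORITHM

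Fix $d\ge1$. A *sketch* consists of:

- a set $D$ of instructions, not containing start;
- a number of copies $k_I\ge2$ for each $I\in D$;
- for each $I\in D$, a table $\tau_I:\{1,\dots,k_I\}\times\{0,\dots,b-1\}\to\{1,\dots,d+1\}^2$.

Its *cost* is $\sum_{I\in D}(k_I-1)$, and this must be at most $d$. The table value $\tau_I(u,c)=(j,v)$ says that copy $u$ of $I$, under condition $c$, takes the step of rank $j$. It arrives at copy $v$ if the next instruction belongs to $D$.

A *run* is a maximal stretch of consecutive positions of one trace whose instructions lie in $D$. Its *entry* is the triple $(J,c,I)$ that leads into it, so many runs may share an entry. A run at the beginning of a trace has a *private* entry of its own.

A copy of the run's first instruction *fits* the run if the following simulation succeeds from that copy. Take in order the steps $(I,c,J)$ that leave positions of the run, including the step out of the run if there is one. Let $u$ be the current copy and let $\tau_I(u,c)=(j,v)$. The step must have rank $j$. If $J\in D$, we also require $v\le k_J$, and $v$ becomes the current copy.

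For an entry $e$, let $V(e)$ be the set of copies that fit every run with that entry.

We also fix a set of *watched* instructions. Until Theorem 4, every instruction is watched. Read $S$ one step at a time, computing the sets $V(e)$ from the data read so far. The sketch *fails* at the first step where one of two things happens.

- A step of rank at least 2 leaves a watched instruction $J\notin D$. Then $J$ is *blamed*.
- Some $V(e)$ becomes empty. If $e=(J,c,I)$, then $J$ is blamed. If $e$ is private, nothing is blamed.

The first event concerns steps leaving instructions outside $D$. The second concerns steps leaving instructions in $D$, and only the entry of the current run. So the blame is unambiguous.

We arrange sketches in a tree whose root has $D=\emptyset$. Suppose a sketch fails and blames an instruction $J$ other than start. Its children are all sketches of cost at most $d$ obtained by adding $J$ to $D$, with any $k_J$ and $\tau_J$. Other sketches have no children. A sketch in the tree that has not failed is *live*.

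The numbers $k_J-1$ along a path are positive and sum to at most $d$. There are $2^d$ such sequences, and each has $\sum k_J\le2d$. The tree therefore has at most

$$F=2^d(d+1)^{4bd}$$

sketches, whatever the size of $S$.

A live sketch *generates* labelings as follows. Choose a member of each $V(e)$, label every run by simulating from the member chosen for its entry, and give all other positions label 1.

**Lemma 1.** *In a labeling generated by a live sketch, consider a step $(I,c,J)$ whose first position has label $u$.*

*(a) The label of its second position is determined by $I,c,J$ and $u$.*

*(b) If $I$ is watched, $J$ is determined by $I,c$ and $u$.*

*Thus, if all instructions are watched, the labeling is admissible and its number of nodes is at most $m$ plus the cost of the sketch.*

For (a), the second label is 1 if $J\notin D$. It is the choice made for the entry $(I,c,J)$ if $J\in D$ and $I\notin D$. Otherwise it is given by $\tau_I(u,c)$. For (b), the rank of the step is given by $\tau_I(u,c)$ if $I\in D$. If $I\notin D$, the rank is 1 because the sketch is live. ∎

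Now let $U$ be an admissible labeling in which each instruction $I$ has labels among $1,\dots,k_I^*$, with $k^*_{\text{start}}=1$. Call $I$ repeated when $k_I^*\ge2$. A sketch *agrees* with $U$ if the following hold for each $I\in D$:

- $k_I=k_I^*$;
- whenever a step leaves $I$ with label $u$ under condition $c$, the pair $\tau_I(u,c)$ gives its rank and the next label in $U$.

**Lemma 2.** *Let $C$ be a set of repeated instructions with $\sum_{I\in C}(k_I^*-1)\le d$. Suppose $C$ contains every repeated instruction that is watched, or that immediately precedes or follows a member of $C$ in $S$. Then some path from the root to a live sketch consists of sketches that agree with $U$ and have $D\subseteq C$.*

The root has both properties. Suppose a sketch has both and fails. By agreement, the label that $U$ gives to the first position of a run fits that run. Hence no private entry becomes empty, and some instruction $J$ is blamed.

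Suppose $k_J^*=1$. By admissibility, all steps leaving $J$ under a given condition reach the same instruction with the same label. They all have rank 1. If they enter $D$, this common label belongs to $V(e)$. Neither kind of failure could then blame $J$.

So $J$ is repeated, and in particular it is not start. It is either watched or precedes a member of $D$, so $J\in C$.

Add $J$ with $k_J^*$ copies, and read its table from $U$, filling unused places with $(1,1)$. Admissibility makes the table well defined. Its ranks are at most $k_J^*\le d+1$. Its labels are at most $d+1$, because each successor of $J$ is unrepeated or lies in $C$. The new cost is at most $d$. We have thus found a child with both properties. Costs increase strictly, so the path ends at a live sketch. ∎

**Theorem 1.** *Given $S$ and $d\ge1$, one can decide in time $(d+1)^{O(bd)}L$ whether the excess of $S$ is at most $d$ and, if so, compute the shortest program $Q_3(S)$.*

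Compute the ranks by searching the list of earlier successors, and reject if a rank exceeds $d+1$. Then build the tree.

Each sketch is tested in one pass through $S$. We store the sets $V(e)$ and, for each member of the set for the current run, the copy it has reached. This costs $O(d)$ per step, so the total time is $O(bdFL)$.

By Lemma 1, every live sketch has cost at least the excess of $S$. Conversely, suppose the excess is $d^*\le d$. Let $U$ be the labeling that defines $Q_3(S)$. Being lexicographically least, it uses exactly the labels $1,\dots,k_I^*$ for each $I$, for suitable $k_I^*$. Apply Lemma 2 with $C$ the set of all repeated instructions. We obtain a live sketch of cost at most $d^*$. This proves the decision claim.

That sketch must have cost exactly $d^*$, so $D=C$. Positions outside $D$ therefore have label 1 in $U$. By admissibility, runs with a common entry begin with a common label. Thus the sketch generates $U$.

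Two labelings generated by one sketch first differ at the beginning of the earliest run whose entry they treat differently. The least of them is therefore obtained by taking the least member of every $V(e)$. Compute this labeling for each live sketch of minimum cost. All the results are admissible and have the fewest nodes, so the least of them is $U$. ∎

No bound on the excess is needed in advance. Trying $d=1,2,\dots$ gives the same running time, with $d$ the larger of 1 and the true excess.

The method can also disregard repetition in straight-line code. Call an instruction other than start *plain* if exactly one condition follows it in $S$.

**Corollary 1.** *Suppose no trace begins or ends with a plain instruction. A program with the fewest non-plain nodes can be found in time $(d+1)^{O(bd)}L$, where $d\ge1$ bounds its excess counted over non-plain instructions only.*

Replace each stretch between consecutive non-plain positions by a step $(I,c,w,J)$, where $w$ is the intervening string of plain instructions. In any program, the node carrying $I$ and the condition $c$ determine $w$ and the next non-plain node. Conversely, a labeling of the non-plain positions with this property gives a program, by inserting a fresh chain for each transition. Rank the pairs $(w,J)$, and use quadruples as entries. The preceding proofs then apply with $(w,J)$ in the role of the successor. ∎

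In [1] each relevant condition must be noted at least once. For nodes that test one predicate, even this can be dropped.

**Corollary 2.** *Suppose the traces record no conditions, but each position records the values of $A\ge2$ predicates. Suppose each node of a program may branch on any one predicate. A shortest such program can be found in time $(A(d+1))^{O(d)}L$, where $d\ge1$ bounds its excess.*

Rank the successors of each instruction without regard to conditions. There are at most $2(d+1)$ of them. A sketch now gives each copy a predicate and, for each truth value, a rank and a next copy. Fitting is defined by simulation as before.

For $J\notin D$, call a predicate *adequate* if the following holds for each truth value. The steps leaving $J$ with that value all reach one instruction, and if it lies in $D$, some copy fits all the runs they enter.

A sketch fails without children if a run at the beginning of a trace has no fitting copy. Otherwise it fails if some $J\notin D$ has no adequate predicate, and one such $J$ is blamed.

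A sketch that does not fail gives a program, with an adequate predicate at each instruction outside $D$. If a sketch agrees with a program in which $J$ has a single node, that node's predicate is adequate. A blamed instruction is therefore repeated, and an agreeing child exists as in Lemma 2. So a live sketch of minimum cost gives a shortest program. The tree has at most $2^d(4A(d+1)^4)^{2d}$ sketches, each tested in time $O(AdL)$. ∎

Earlier work on this problem is mostly negative. Gold [3] proved that finding a smallest consistent automaton is NP-hard, and Pitt and Warmuth [4] proved it hard to approximate within any polynomial. Dumitru, Yoshinaka and Shinohara [5] obtain hardness for Moore machines given by traces. Exact polynomial methods such as that of [6] need complete samples.

Biermann, Baum and Petry [2] prune the enumeration. Fernau, Heggernes and Villanger [7] analyze parameters such as the total number of states, which is unrestricted here. Measuring a solution above an evident lower bound is an idea of Mahajan and Raman [8]. Bounded repetition of symbols has also been used in inferring regular expressions [9].

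## 5. THE CONTINUE FEATURE

Suppose the user demonstrates traces of an unknown program $P$ with $n$ nodes. Before each step, the system knows the current instruction and the condition that holds, and it may propose the next instruction. A *hand entry* is a step at which the proposal is absent or wrong. The first instruction of a trace is not counted.

Let $t\le bn$ be the number of transitions of $P$, and let $t'$ be the number that enter nodes of repeated instructions. Let $f$ be the number of fragments supplied.

**Theorem 2.** *Suppose the system is given $d\ge1$ and $P$ has excess at most $d$. It can be run in total time $(d+1)^{O(bd)}L$ so that, on every sequence of traces of $P$, the number of hand entries is at most*

$$t+3\,(t'+f+5bd)\,\lceil\log(d+1)\rceil .$$

Grow the tree as the data arrive. When a sketch fails, test its children on the past data, and expand in turn those that have already failed. Each sketch reads each step at most once.

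Every live sketch predicts the rank of the next step. If the current instruction is outside its set $D$, it predicts 1. Otherwise, each member of $V(e)$ for the current run yields a rank by simulation, and the sketch predicts the most frequent one.

We combine these predictions by weighted majority [10]. Put $\lambda=\lceil\log(d+1)\rceil$. The root has weight 1. When a sketch fails, each child that adds $k$ copies receives the fraction $2^{-(k-1)-2bk\lambda}$ of its weight. There are at most $2^{2bk\lambda}$ such children, so this does not increase the total weight.

The system chooses the rank with the greatest total weight. It proposes the corresponding instruction if a step of that rank has been seen. If the chosen rank is wrong, it halves the weight of every sketch that predicted wrongly, before expanding any failures.

All weights are powers of two. Storing their exponents lets us compare sums of weights exactly in time polynomial in $F$. This proves the time bound.

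Let $M$ be the number of wrongly chosen ranks. When the rank is right, a hand entry can occur only at the first appearance of a triple $(I,c,J)$. So there are at most $t+M$ hand entries. When the rank is wrong, at least half the weight is halved. The final total weight is therefore at most $(3/4)^M$.

Label the whole sequence using $P$, and fix a path given by Lemma 2. At every moment exactly one sketch on this path is live. Let $\mu$ count the wrong predictions made by whichever one is live. At most $d$ of these occur at steps where it fails. Each of the others occurs inside a run, and reduces $V(e)$ to a nonempty set of at most half its size.

For a fixed entry $e$, the set $V(e)$ cannot grow as data arrive. Nor can it grow on passing to a descendant for which $e$ is still an entry. The descendant's runs extend the earlier ones and use the same tables on the common part, so a copy that fits the longer run fits the shorter. Finally, $(J,c,I)$ ceases to be an entry for good once $J$ joins $D$.

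Each entry is therefore halved at most $\lambda$ times along the whole path. There are at most $t'$ ordinary entries and $f$ private ones, so

$$\mu\le d+(t'+f)\lambda .$$

The last sketch on the path has weight at least $2^{-d-4bd\lambda-\mu}$. Comparing this with $(3/4)^M$ gives

$$M\le\frac{d+4bd\lambda+\mu}{\log(4/3)}\le3\lambda(t'+f+5bd),$$

where we used $2d\le bd\lambda$. ∎

The live sketches also provide a shortest program after every step, by Theorem 1. With no fragments and $d\le n$, the user makes $O(bn\log(d+1))$ hand entries. No system can do better.

**Theorem 3.** *Let $1\le d\le n/2-2$. For every prediction method, even a randomized one with unlimited time, some $n$-node program of excess at most $d$ has traces beginning with start that force at least $\frac14(b-1)n\lfloor\log(d+2)\rfloor$ expected hand entries.*

Put $\ell=\lfloor\log(d+2)\rfloor$. Take one node for each binary word $z$ of length $\ell$. It carries instruction $X_0$ or $X_1$ according to the first bit of $z$, and condition 0 leads to the cyclic shift of $z$.

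Arrange the remaining nodes, at least $n/2$ of them, in a chain from start along condition 0, and give them distinct new instructions. Direct the other $b-1$ transitions of each chain node to independent uniformly random words $z$. The excess is $2^\ell-2\le d$.

For each of these transitions, demonstrate a trace that takes it and then takes $\ell-1$ further steps. Its last $\ell$ instructions are fresh fair coin tosses, and each is missed with probability at least $1/2$. Some choice of the transitions attains the expectation. ∎

A large program may have many repetitions that are far apart. Join two repeated instructions of $P$ if a transition leads from a node of one to a node of the other. A *cluster* is a connected component of this undirected graph. Its excess is the number of nodes carrying its instructions minus the number of those instructions.

**Theorem 4.** *Suppose the system is given $s\ge1$ and every cluster of $P$ has excess at most $s$. The total excess is unrestricted. In time $n(s+1)^{O(bs)}L$ one can:*

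*(a) provide the continue feature with $O\big(s\log(s+1)\,(bn+f)\big)$ hand entries;*

*(b) construct a program executing $S$ that is at most $g$ times as large as a shortest one, where $g=(s+1)^{(b(s+1))^s}$.*

For each instruction $I$, build a separate tree with $d=s$ in which only $I$ is watched. If $I$ is unrepeated, its root never fails. Otherwise, Lemma 2 applies with $C$ the cluster of $I$. Every tree thus has a live sketch.

For (a), use the tree of $I$ to predict the steps leaving $I$, and halve its weights only at those steps. For unrepeated $I$ the rank is always right. For repeated $I$, the proof of Theorem 2 bounds the wrong ranks by

$$3\lceil\log(s+1)\rceil\,(t_C+f_C+5bs).$$

Here $t_C$ counts the transitions whose destination carries an instruction of $C$, and $f_C$ counts the fragments beginning in $C$. A cluster has at most $s$ instructions, so the sum of $t_C+f_C+5bs$ over all repeated $I$ is at most $s(t+f)+5bsn$. Adding the at most $t$ first appearances proves (a).

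For (b), take one generated labeling from each tree, and label each position by the tuple of its labels. By Lemma 1(b), the component belonging to the current instruction determines the next instruction. By Lemma 1(a), the entire next tuple is then determined. Start receives only one tuple. So we have a program executing $S$.

The component belonging to $I$ can vary at instruction $J$ only if $J$ lies in the set $D$ of the chosen sketch. That set has at most $s$ members. Its first member is $I$, and each later member has a step into an earlier one. Hence $I$ is reachable from $J$ by fewer than $s$ steps in the graph of observed steps.

Each instruction has at most $b(s+1)$ successors. At most $(b(s+1))^s$ components can therefore vary at $J$, each over at most $s+1$ values. The program has at most $gm$ nodes, while a shortest one has at least $m$. ∎

Voting over all consistent programs, as in the halving method of Barzdin and Freivalds [11], also gives few errors, but a direct implementation takes time exponential in $n$. The point of Theorems 2 and 4 is that the vote can be taken over sketches, whose number in each tree does not depend on $n$.

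## 6. A LIMIT ON THE SPEED OF SYNTHESIS

We use two standard unproved hypotheses [12]. The Exponential Time Hypothesis (ETH) says that 3-SAT on $\nu$ variables cannot be decided in time $2^{o(\nu)}$. Its strong form (SETH) says that for every $\delta>0$ there is a $k$ for which $k$-SAT cannot be decided in time $O(2^{(1-\delta)\nu})$.

**Theorem 5.** *Fix $b\ge2$. Consider deciding whether given traces, all beginning with start, are executed by a program with at most $n$ nodes.*

*(a) This can be done in time $n^{(b-1)n}\,2^{O(bn)}L$.*

*(b) Under SETH it cannot be done in time $n^{(b-1-\varepsilon)n}L^{O(1)}$ for any $\varepsilon>0$. Under ETH it cannot be done in time $2^{o(n\log n)}L^{O(1)}$. Both claims hold even if every trace ends in halt and only one other instruction occurs.*

*(c) Under SETH, excess at most $d$ cannot be decided in time $(d+1)^{(b-1-\varepsilon)d}L^{O(1)}$ for any $\varepsilon>0$.*

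For (a), follow the traces through a growing program. Whenever a transition is missing, try a new node and each existing node as its destination, allowing at most $n$ nodes. A partial program with $n'\le n$ nodes has made $n'-1$ choices of the first kind, and hence at most $(b-1)n+1$ of the second. There are at most $2^{bn+1}n^{(b-1)n+1}$ sequences of choices, each checked in time $O(L)$.

For (b), we make the unknown transitions store a truth assignment, at almost $\log n$ bits each. Let a $k$-CNF formula on $\nu$ variables be given, with $\nu$ large. Put

$$\ell=\lfloor\log(\nu/\log^2\nu)\rfloor,\qquad q=2^\ell,\qquad N=\Big\lceil\frac{\nu}{(b-1)\ell}\Big\rceil,\qquad n=N+q+6 .$$

Then $q=o(N)$ and $(b-1)\,n\log n=(1+o(1))\nu$.

*The frame.* We define a program $K$ with $n$ nodes: start, halt, $T_0,\dots,T_N$, a ring of nodes $R_i$ indexed modulo $q$, and $Z_0,Z_1,Z_2$. Every node except start and halt carries the same instruction $X$. One may think of $X$ as reading an input symbol, which supplies the next condition. The transitions are as follows.

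| Node | Condition 0 | Condition 1 |
|---|---|---|
| start | $T_0$ | $R_0$ |
| $T_0$ | $T_1$ | halt |
| $T_a$, $1\le a<N$ | $T_{a+1}$ | undefined |
| $T_N$ | halt | undefined |
| $R_0$ | $R_{q-1}$ | $T_0$ |
| $R_i$, $i\ne0$ | $R_{i-1}$ | $Z_2$ |
| $Z_0$ | $Z_0$ | $Z_1$ |
| $Z_1$ | $Z_0$ | $Z_2$ |
| $Z_2$ | $Z_0$ | halt |

In addition, $Z_0$ goes to $Z_1$ under every condition $c\ge2$. The pairs $(a,c)$ with $1\le a\le N$ and $1\le c<b$ are called *slots*. The transition of $T_a$ under $c$ is left undefined for each slot.

*Traces that force the frame.* For any two $X$-nodes $p,p'$ there is a word of conditions $w(p,p')=w(p',p)$ that can be followed in $K$ from both, and reaches halt from exactly one:

- $0^{N+1-a}$ separates $T_a$ from the earlier $T$-nodes and from all $R$- and $Z$-nodes;
- $1$ separates $Z_2$ from $Z_0$, $Z_1$ and the ring;
- $11$ separates $Z_1$ from $Z_0$;
- $0^i10^{N+1}$, for $0\le i<q$, separates $R_i$ from $Z_0$, $Z_1$ and the other ring nodes.

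Choose a shortest word $\alpha_p$ leading from start to each node $p$. Include in $S$ the traces of $K$ along the following words:

- $\alpha_p\,w(p,p')$, for all distinct $X$-nodes $p,p'$;
- $\alpha_r\,c\,w(p,p')$, for each transition $r\xrightarrow{c}p$ into an $X$-node and each other $X$-node $p'$;
- $\alpha_r\,c$, for each transition $r\xrightarrow{c}\text{halt}$.

Prolong each of these traces to halt within $K$. This is possible from every node.

Let a program with at most $n$ nodes execute these traces. The words $\alpha_p$ reach pairwise distinct nodes, since the nodes reached differ in their instructions or in their responses to $w(p,p')$. These are therefore all its nodes, and we name them after the nodes of $K$.

The second family of traces excludes every destination but $p$ for the transition of $r$ under $c$. The third fixes the transitions into halt. So the program contains $K$. Conversely, every extension of $K$ executes these traces.

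*Traces that put a value in each slot.* From now on, "the trace of a word" has that word as its conditions, start first, halt last, and $X$ everywhere between. For each slot $(a,c)$, include the trace of

$$0\;0^a\,c\;0^{N+1}\,11 .$$

The destination of the slot must then be an $X$-node. From a $T$-node, the program would halt during the block $0^{N+1}$. From a $Z$-node, it would finish at $Z_2$ without halting. From any ring node it halts exactly at the end.

These traces therefore say precisely that each slot leads to some $R_v$, where we take $1\le v\le q$. We call $v$ the *value* of the slot.

*Traces for the clauses.* After adding unused variables, divide the variables into $(b-1)N$ groups of $\ell$, one for each slot. Identify the $q$ values of a slot with the assignments to its group.

A clause involves $j\le k$ slots $(a_1,c_1),\dots,(a_j,c_j)$. For each choice of values $v_1,\dots,v_j$ that falsifies it, include the trace of

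$$0\;(0^{a_1}c_1\,0^{v_1}1)\cdots(0^{a_j}c_j\,0^{v_j}1)\;0^{N+1}\,111 .$$

From $T_0$, the word $0^ac\,0^v1$ returns to $T_0$ if slot $(a,c)$ has value $v$. Otherwise it reaches $Z_2$.

If all $j$ slots have the listed values, the program halts at the end of $0^{N+1}$. This is three steps too early, so the trace is not executed.

If some slot has another value, the program reaches $Z_2$ at the end of the first such block, and the next condition is 0. Until the final $111$, each nonzero condition is followed by 0, because all $a_i$ and $v_i$ are positive. The program therefore stays in $\{Z_0,Z_1\}$, is at $Z_0$ after $0^{N+1}$, and halts exactly at the end.

It follows that a program with at most $n$ nodes executes $S$ if and only if the formula is satisfiable. For fixed $k$, the list $S$ has length $\nu^{O(k)}$ and can be built in polynomial time.

We may assume $\varepsilon<b-1$. An algorithm with running time $n^{(b-1-\varepsilon)n}L^{O(1)}$ would then decide $k$-SAT, for every $k$, in time

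$$2^{(1-\varepsilon/(b-1)+o(1))\nu},$$

contrary to SETH. Taking $k=3$ gives the claim under ETH. Finally, these traces have $m=3$, so (c) follows with $d=n-3$. ∎

Fixing transitions by access words and separating words is the standard device of [3]. Storing almost $\log n$ bits in each spare transition underlies the VC-dimension bounds for automata in [13]. Lower bounds of the form $2^{\Omega(n\log n)}$ for other problems are developed in [14].

## 7. DISCUSSION

The speed reported in [1] and the later hardness results can be understood together. Only the wiring of the repeated instructions has to be searched, and the rest of the program is filled in by a linear pass. Under SETH, that search cannot be avoided. When nearly all instructions repeat, even the leading constant in the exponent of exhaustive search cannot be lowered.

Some limits should be stated. In terms of the excess, the best exponent of $d$ lies between $(b-1-o(1))d$, under SETH, and $(4b+o(1))d$. We have not determined the constant. The predictions in Theorem 2 come from a vote, whereas [1] follows a single shortest program, and we make no claim about the number of hand entries under that rule. The factor $g$ in Theorem 4 is constant for fixed $b$ and $s$, but it is very large.

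Finally, all the results treat the examples as correct. A single mistaken step can cause an instruction to be blamed wrongly. It remains open whether comparable bounds hold when the user makes many mistakes.
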